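# Optimal μ-Distributions for the Weighted Hypervolume in Two Objectives: Short Proofs of the Reference Point Bounds and the Limit Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Auger, Bader, Brockhoff and Zitzler (2012) studied the sets of μ points on a bi-objective Pareto front that maximize the weighted hypervolume indicator. Their main result concerns continuous fronts that are continuously differentiable between their extremes. It gives conditions on the reference point under which these sets contain the extremes for every μ ≥ 2. We prove this result without differentiating the indicator, for every positive, locally integrable weight. Once integrated, each condition compares two regions that share a curved triangle. Cancelling the triangle shows that moving the outermost point to the extreme gains more than it loses. In the unweighted case, the same comparison gives the best bounds that hold uniformly in μ and in the other coordinate of the reference point.

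The triangles also give a short proof of the limit density of the optimal sets, whose original derivation rests on unproved convergence assumptions. Here we require a continuous front whose derivative does not vanish almost everywhere, and a weight that is continuous at the points of the front.

*Key words:* multiobjective optimization, hypervolume indicator, reference point, optimal μ-distributions

## 1. Introduction

A hypervolume-based algorithm with population size μ searches for μ objective vectors that together dominate as much of the objective space as possible. The dominated region is cut off at a reference point, and it may be measured with a weight that expresses the user's preferences (Zitzler et al., 2007). The maximizers are called *optimal μ-distributions*. Two basic questions about them are how they spread along the Pareto front and whether they reach its ends.

Auger et al. (2009) addressed both questions for two objectives and a constant weight, and Auger et al. (2012) did so for general weights. The latter paper names its Theorems 4 and 5, which give sufficient conditions for obtaining the extremes, as its main result. Their proof computes the partial derivatives of a double integral with moving limits (Lemma 3 there), reduces to a worst position of the neighboring point (Propositions 3 and 4), and excludes stationary points. More precise results are available for special fronts (Brockhoff, 2010; Friedrich et al., 2015; see also the survey by Guerreiro et al., 2020), but we know of no other proof of the general statement. Auger et al. also derive the density of the points as μ goes to infinity. That derivation assumes that a regular limit density exists, and conjectures that the limit commutes with the optimization.

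The closest rigorous work on the limit problem comes from approximation theory. Building on Gleason (1979), Tasaki (2009) found the asymptotic error of optimal lower Riemann sums of functions that are continuously differentiable on a closed interval. Holhoş (2014) extended this to Riemann–Stieltjes sums. Limit distributions of optimal points are also classical in segmented approximation (McClure, 1975) and in quantization (Graf and Luschgy, 2000).

In this paper, both questions are answered with the curved triangles that lie between the front and a staircase. Specifically, we

- prove Theorems 4 and 5 of Auger et al. (2012) at full strength, by integrating their hypotheses and cancelling one triangle;
- obtain from the same argument sharp, derivative-free bounds for the unweighted indicator on continuous fronts;
- prove the density formula without assuming convergence, for continuous fronts whose derivative does not vanish almost everywhere and weights that are continuous at the front.

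Several ingredients are borrowed. Comparing gained and lost rectangles appears in Theorem 3 and Proposition 3 of Auger et al. (2012). Our simplification is the cancellation, which replaces all the differential calculus on the indicator. Applying the Cauchy–Schwarz inequality to square roots of local errors follows Gleason, Tasaki and Holhoş, and partitions with equal local errors are a standard device (de Boor, 1973). We add an $L^2$ bound, due to monotonicity alone, which makes uniform Taylor estimates unnecessary.

Section 2 fixes the notation and Sec. 3 treats the density. The main result is proved in Sec. 4.1, which depends only on Sec. 2, and Sec. 4.2 considers reference points close to the nadir point. Section 5 gives examples and Sec. 6 concludes.

## 2. The Hypervolume Indicator: Setting and Notations

Both objectives are minimized, so a vector *dominates* every vector that is at least as large in both coordinates. The Pareto front is the graph of a continuous, strictly decreasing function $f:[a,b]\to\mathbb R$ with $a<b$. Its *extremes* are $(a,f(a))$ and $(b,f(b))$, and its *nadir point* is $(b,f(a))$. The reference point $r=(r_1,r_2)$ always satisfies $r_1\ge b$ and $r_2\ge f(a)$. This includes the standing assumption $r_1>b$, $r_2>f(a)$ of Auger et al. (2012, Sec. 4).

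The weight $w:\mathbb R^2\to\mathbb R_{>0}$ is integrable on bounded sets, and we write $W(S)=\int_S w$. Null sets, such as the boundaries of the regions below, are ignored. We identify a point of the front with its first coordinate. The hypervolume of $a\le x_1\le\dots\le x_\mu\le b$ is

$$I_{H,w}(x_1,\dots,x_\mu)=W\Big(\bigcup_{i=1}^{\mu}[x_i,r_1]\times[f(x_i),r_2]\Big).$$

**Definition 1.** *An optimal μ-distribution is a tuple $(x_1,\dots,x_\mu)$ that maximizes $I_{H,w}$.*

Such tuples exist, because $I_{H,w}$ is continuous on a compact set. For $a\le s\le t\le b$, the *triangle* over $[s,t]$ is

$$T(s,t)=\{(x,y): s\le x\le t,\ f(x)\le y\le f(s)\}.$$

Its weight is finite and continuous in $t$. It is positive for $s<t$, and it grows when the interval is enlarged.

## 3. Characterization of Optimal μ-Distributions in the Limit

In this section, $w$ is assumed to be continuous, as a function of two variables, at every point of the front. By Lebesgue's theorem, the monotone function $f$ has a finite derivative almost everywhere, and this derivative is integrable. We can therefore define

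$$\rho(x)=\sqrt{-f'(x)\,w(x,f(x))},\qquad C=\int_a^b\rho(x)\,dx<\infty .$$

Call $\sqrt{2W(T(s,t))}$ the *size* of the interval $[s,t]$. A triangle of small width $h$ near $x$ has weight about $\rho(x)^2h^2/2$, so sizes should approximate integrals of $\rho$. The following lemma makes this precise.

**Lemma 1.** *Consider a sequence of partitions $a=t_0\le\dots\le t_n=b$, where $n$ may vary, and let $\sigma_i$ be the size of $[t_{i-1},t_i]$. If $\max_i\sigma_i\to0$, then $\max_i(t_i-t_{i-1})\to0$ and*

$$\sum_{i=1}^n\Big|\sigma_i-\int_{t_{i-1}}^{t_i}\rho\Big|\to0 .$$

*In particular, $\sum_i\sigma_i\to C$.*

*Proof.* See Appendix 7.1. □

The *gap* of a tuple is the hypervolume of the whole front minus that of the tuple. Let $D_\mu$ be the gap of an optimal μ-distribution.

**Theorem 1 (Limit density).** *Let $w$ be continuous at every point of the front. For each μ, choose a reference point and an optimal μ-distribution $(x_1,\dots,x_\mu)$ for it. Then $\mu D_\mu\to C^2/2$. If $C>0$, then, uniformly in $x\in[a,b]$,*

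$$\frac{\#\{i:x_i<x\}}{\mu}\ \to\ \int_a^x\delta,\qquad\text{where }\ \delta=\frac{\rho}{C}. \tag{1}$$

*Proof.* Any μ-tuple, together with $x_0=a$ and $x_{\mu+1}=b$, divides $[a,b]$ into $n=\mu+1$ intervals. Their triangles are disjoint, and they are dominated by the front but not by the tuple. If the tuple contains both extremes, nothing else is missed. Hence

$$\sum_i\sigma_i^2\le 2\cdot\text{gap},\quad\text{with equality if }x_1=a\text{ and }x_\mu=b. \tag{2}$$

**Step 1.** Fix $c>C$. Starting at $a$, cut off intervals of size exactly $c/\mu$ until the remaining interval has size at most $c/\mu$. This process ends, since the triangles are disjoint and lie in a box of finite weight. If it produces $m$ intervals, Lemma 1 gives $(m-1)c/\mu\le C+o(1)$. Thus $m+1\le\mu$ for large μ. The endpoints, repeated if necessary, then form a μ-tuple whose gap is at most $c^2/(2\mu)$ by Eq. 2. Letting $c$ decrease to $C$ yields

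$$\limsup_{\mu\to\infty}2\mu D_\mu\le C^2. \tag{3}$$

**Step 2.** Now let the $\sigma_i$ belong to the optimal μ-distribution. Eqs. 2 and 3 show that $\max_i\sigma_i\to0$, so Lemma 1 applies. By the Cauchy–Schwarz inequality,

$$\Big(\sum_i\Big|\sigma_i-\frac Cn\Big|\Big)^2\le n\sum_i\Big(\sigma_i-\frac Cn\Big)^2=n\sum_i\sigma_i^2-2C\sum_i\sigma_i+C^2\le 2nD_\mu-C^2+o(1).$$

The left-hand side is nonnegative, so Eq. 3 forces both ends to tend to zero. This proves $\mu D_\mu\to C^2/2$ and, with Lemma 1,

$$\eta:=\sum_i\Big|\int_{x_{i-1}}^{x_i}\rho-\frac Cn\Big|\to0 .$$

If exactly $k$ of the μ points are smaller than $x$, then $x_k\le x\le x_{k+1}$. Therefore $kC/n-\eta\le\int_a^x\rho\le(k+1)C/n+\eta$, which gives Eq. 1. □

If $f$ is continuously differentiable on $]a,b[$, then $C>0$, and $\delta$ is the density in Eq. 11 of Auger et al. (2012).

**Remark 1.** Lemma 1 of Auger et al. (2012) asks of the weight only that $x\mapsto w(x,f(x))$ be continuous. This cannot suffice for Eq. 1. The front is a null set, so changing $w$ on it can change $\delta$ without changing any hypervolume. For this reason we assume continuity in both variables at the front.

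## 4. The Reference Point and the Extremes

We return to an arbitrary positive, locally integrable weight.

### 4.1. Finite Number of Points

For $u\in[a,b]$, consider the rectangles

$$L(u)=[u,b]\times[f(u),f(a)],$$

$$G_{\rm left}(u)=[a,u]\times[f(a),r_2],\qquad G_{\rm right}(u)=[b,r_1]\times[f(b),f(u)].$$

**Lemma 2.** *Let $\mu\ge2$.*

1. *Moving $x_1=u$ to $a$ adds $G_{\rm left}(u)$ to the dominated region and removes at most $[u,x_2]\times[f(u),f(a)]\subseteq L(u)$.*
2. *Moving $x_\mu=u$ to $b$ adds $G_{\rm right}(u)$ and removes at most $[u,b]\times[f(u),f(x_{\mu-1})]\subseteq L(u)$.*

*Proof.* The added rectangle is dominated by the extreme, and it lies to the left of, respectively below, all the old points. A removed vector $(x,y)$ has $x\ge u$ and $y\ge f(u)$, and is dominated neither by the extreme nor by the neighbor of $u$. This forces $y<f(a)$ and $x<x_2$ in the first case, and $x<b$ and $y<f(x_{\mu-1})$ in the second. □

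We can now prove the main result.

**Theorem 2 (Lower bounds for the extremes; Auger et al., 2012, Theorems 4 and 5).** *Let $\mu\ge2$ and let $f$ be continuously differentiable on $]a,b[$.*

*(i) Suppose that $\mathcal K_2\in\mathbb R$ satisfies*

$$\int_{f(x)}^{\mathcal K_2}w(x,y)\,dy>-f'(x)\int_x^b w(t,f(x))\,dt\qquad\text{for all }x\in\,]a,b[. \tag{4}$$

*If $r_2\ge\mathcal K_2$, every optimal μ-distribution contains the left extreme.*

*(ii) Suppose that $\mathcal K_1\in\mathbb R$ satisfies*

$$-f'(x)\int_x^{\mathcal K_1}w(t,f(x))\,dt>\int_{f(x)}^{f(a)}w(x,y)\,dy\qquad\text{for all }x\in\,]a,b[. \tag{5}$$

*If $r_1\ge\mathcal K_1$, every optimal μ-distribution contains the right extreme.*

*Proof.* (i) Suppose that $x_1=u>a$. Since $w>0$, Eq. 4 remains true with $r_2$ in place of $\mathcal K_2$. Integrate it over $]a,u[$ and substitute $y=f(x)$ on the right:

$$\int_a^u\int_{f(x)}^{r_2}w(x,y)\,dy\,dx\ >\ \int_{f(u)}^{f(a)}\int_{f^{-1}(y)}^{b}w(t,y)\,dt\,dy .$$

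The first domain is swept out by moving the arc over $[a,u]$ upwards to height $r_2$, so it is $T(a,u)\cup G_{\rm left}(u)$. The second is swept out by moving the same arc rightwards to abscissa $b$, so it is $T(a,u)\cup L(u)$. Both have finite weight. Cancelling the triangle gives $W(G_{\rm left}(u))>W(L(u))$. By Lemma 2, the tuple is not optimal.

(ii) Suppose that $x_\mu=u<b$. Replace $\mathcal K_1$ by $r_1$ in Eq. 5 and integrate over $]u,b[$:

$$\int_{f(b)}^{f(u)}\int_{f^{-1}(y)}^{r_1}w(t,y)\,dt\,dy\ >\ \int_u^b\int_{f(x)}^{f(a)}w(x,y)\,dy\,dx .$$

The domains are now $T(u,b)\cup G_{\rm right}(u)$ and $T(u,b)\cup L(u)$. Hence $W(G_{\rm right}(u))>W(L(u))$, and by Lemma 2 the tuple is not optimal. □

**Remark 2.** Theorem 2 contains the original statements in full.

- Their formulation with infima follows at once, since a number above the infimum of the admissible $\mathcal K_j$ exceeds one of them.
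- Their additional hypotheses on $f'$ at $a$ and $b$ are not needed.
- They are worded for non-increasing $f$, although a Pareto front is strictly decreasing. Both proofs above apply unchanged to such $f$ if we set $f^{-1}(y)=\min\{x:f(x)\le y\}$. The substitution remains valid because $f^{-1}(f(x))=x$ wherever $f'(x)\ne0$.

The proof uses only Fubini's theorem and the substitution rule. In contrast to differentiation under the integral sign, these require no continuity of $w$.

For a constant weight, the rectangles can be compared directly, and $f$ need not be differentiable.

**Corollary 1 (Sharp bounds for the unweighted indicator).** *Let $w=1$, and define the possibly infinite numbers*

$$\mathcal R_2^*=f(a)+\sup_{a<u\le b}\frac{(b-u)(f(a)-f(u))}{u-a},\qquad \mathcal R_1^*=b+\sup_{a\le u<b}\frac{(b-u)(f(a)-f(u))}{f(u)-f(b)}.$$

*If $r_2>\mathcal R_2^*$, every optimal μ-distribution with $\mu\ge2$ contains the left extreme. If $r_2<\mathcal R_2^*$ and $r_1$ is large enough, no optimal 2-distribution contains it. The same holds for the right extreme with the indices 1 and 2 of $r$ and $\mathcal R^*$ exchanged.*

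*Proof.* If $r_2>\mathcal R_2^*$, then $W(G_{\rm left}(u))>W(L(u))$ for all $u>a$, and Lemma 2 applies. If $r_2<\mathcal R_2^*$, there are $a<u<v_0<b$ with

$$(v_0-u)(f(a)-f(u))>(u-a)(r_2-f(a)).$$

A pair $(a,v)$ with $v\ge v_0$ is then worse than $(u,v)$. By Lemma 2, a pair $(a,v)$ with $v<v_0$ is worse than $(a,b)$ as soon as $(r_1-b)(f(v_0)-f(b))>(b-a)(f(a)-f(b))$. Exchanging the two objectives gives the claims about the right extreme. □

### 4.2. Large Number of Points

Combining Lemma 2 with Sec. 3 shows that a reference point close to the nadir point eventually suffices.

**Corollary 2.** *Let $f$ be continuously differentiable on $[a,b]$ with $f'(b)<0$, and let $w$ be continuous. For each $\varepsilon>0$ there is a $\mu_0$, independent of $r$, with the following property. For $\mu\ge\mu_0$, every optimal μ-distribution contains the left extreme if $r_2\ge f(a)+\varepsilon$, and the right extreme if $r_1\ge b+\varepsilon$.*

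*Proof.* Choose constants with $0<m\le w\le M$ on $[a,b+\varepsilon]\times[f(b),f(a)+\varepsilon]$. The assumptions on $f$ provide a $\Lambda$ such that $f(a)-f(u)\le\Lambda(u-a)$ and $b-u\le\Lambda(f(u)-f(b))$ for all $u$. Under the respective condition on $r$, the two moves of Lemma 2 increase the hypervolume by at least

$$(x_1-a)\big[m\varepsilon-M\Lambda(x_2-x_1)\big]\quad\text{and}\quad\big(f(x_\mu)-f(b)\big)\big[m\varepsilon-M\Lambda\big(f(x_{\mu-1})-f(x_\mu)\big)\big].$$

By Lemma 1 and Step 2 in the proof of Theorem 1, the largest distance between consecutive points tends to zero. This convergence is uniform, because the reference points and optimal distributions were chosen arbitrarily there. Since $f$ is uniformly continuous, both brackets are positive for large μ. Optimality then forces $x_1=a$, respectively $x_\mu=b$. □

**Remark 3.** Theorem 6 of Auger et al. (2012) states this conclusion for bounded weights instead of continuous ones, but boundedness alone is not enough. Take $f(x)=1-x$ on $[0,1]$. Let $w(x,y)=x$ for $0<x<1$ and $y>1$, and let $w=1$ elsewhere. Suppose that a tuple contains $0$, and let $v$ be its smallest positive entry, or $v=1$ if there is none. Moving the entries at $0$ to a small $u>0$ loses $(r_2-1)u^2/2$ and gains at least $u(v-u)$. No optimal μ-distribution therefore contains the left extreme.

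## 5. Application to Two Test Problems

In both examples, $w=1$ and $[a,b]=[0,1]$.

**Example 1.** The front of ZDT2 is $f(x)=1-x^2$. Corollary 1 gives

$$\mathcal R_2^*=1+\max_u u(1-u)=\tfrac54,\qquad \mathcal R_1^*=1+\sup_u \frac{u^2}{1+u}=\tfrac32 .$$

The first value improves the bound $4/3$ of Auger et al. (2012), and the second shows that their bound $3/2$ is sharp. Theorem 1 confirms their density $\delta(x)=\frac32\sqrt x$, although this density violates the condition $1/\delta\in L^2$ used in their derivation.

**Example 2.** The front of ZDT1 is $f(x)=1-\sqrt x$, whose slope is unbounded. Theorem 1 still applies, and gives $\delta(x)=\frac34x^{-1/4}$ and $D_\mu\sim4/(9\mu)$.

## 6. Conclusions

The conditions of Auger et al. (2012) for obtaining the extremes are differential forms of an inequality between two rectangles. Integrating them proves the main result directly, and in the unweighted case the rectangles themselves give sharp uniform bounds. The triangles that cancel in this argument also determine the limit density for weights that are continuous at the front: optimality forces their sizes to be nearly equal on average. All results concern continuous fronts with two objectives. Disconnected fronts and higher dimensions are not covered.

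## 7. Appendix

### 7.1. Proof of Lemma 1

Fix $N$ and divide $[a,b]$ into $N$ equal parts. Each part has positive size, so eventually no interval of the partition contains one of them. All intervals then have length at most $2(b-a)/N$. As $N$ is arbitrary, the lengths $h_i=t_i-t_{i-1}$ tend to zero uniformly.

Discard the intervals of length zero, and let $g$ be the step function equal to $\sigma_i/h_i$ on $[t_{i-1},t_i[$. The sum in the lemma is at most $\int_a^b|g-\rho|$. We use Vitali's theorem in the following form: on a bounded interval, a sequence that converges almost everywhere and is bounded in $L^2$ converges in $L^1$.

*Convergence almost everywhere.* Let $f$ be differentiable at $x\in\,]a,b[$. Let $[s,t[$ be the interval containing $x$, and put $h=t-s$. Uniformly for $z\in[s,t]$,

$$f(s)-f(z)=-f'(x)(z-s)+o(h),$$

so $T(s,t)$ has area $-f'(x)h^2/2+o(h^2)$. The triangle shrinks to $(x,f(x))$, so $w=w(x,f(x))+o(1)$ on it. Hence $g(x)^2=2W(T(s,t))/h^2\to\rho(x)^2$.

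*Boundedness in $L^2$.* By continuity and compactness, $w$ is bounded by some $M$ on a neighborhood of the front. This neighborhood eventually contains all the triangles. The $i$-th triangle has area at most $h_i(f(t_{i-1})-f(t_i))$, and therefore

$$\int_a^b g^2=\sum_i\frac{2W(T(t_{i-1},t_i))}{h_i}\le2M\sum_i\big(f(t_{i-1})-f(t_i)\big)=2M\big(f(a)-f(b)\big).\qquad\square$$
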